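# Reshuffling in mid-hand: which shuffling rules leave a card game unchanged?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The blackjack simulator of Yakowitz and Kollier (1992) reshuffles when seven cards are left, even in the middle of a hand. We ask whether such a rule changes the game: does a player who ignores the discards see hands, in the long run, with their top-of-the-deck probabilities? Shuffles are uniform, and cards on the table are withheld from them. We prove that reshuffling after every $M$ cards *dealt* causes no bias whatever, in any game with hands of at most $\ell$ cards and any deck of more than $M+\ell$ cards. Among bounded deterministic rules that look only at the cards dealt since the last shuffle, those unbiased for all games and all large decks are exactly the bifix codes. For a given game, we also find a necessary and sufficient condition covering bounded rules that look at the table. Finally, let $N$ cards in fixed proportions be dealt to a depth of order $N$. Under a synchronization condition, which blackjack without splitting satisfies, the bias of a cut card is $O(1/N)$, while that of reshuffling when a fixed number of cards are *left* is $O(1/N^2)$. Both leading coefficients are given.

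**AMS Subject Classifications:** 60G09, 60K05, 91A60, 94A45.

**Key words:** Blackjack; cut-card effect; sampling without replacement; bifix codes.

## 1. Background and aims

The expectation of a blackjack strategy is usually computed for a hand dealt from the top of a full deck. It is usually measured by averaging over many hands, with occasional reshuffles. The two numbers need not agree, even for a player who ignores the discards.

They do agree if a fixed number of hands is dealt between shuffles and the cards cannot run out (Thorp (2000); see also Ethier (2010)). They disagree if the dealer finishes the hand in which a cut card appears and then shuffles. This *cut-card effect* is commonly put at about 0.1% of the bet in single-deck blackjack. Differences of that size matter. In the learning experiment of Yakowitz and Kollier (1992), the learned standing numbers and Thorp's are separated by 0.11%.

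The simulator in that experiment follows neither convention. By its Section 3.2, the deck is reshuffled as soon as seven cards remain, and the interrupted hand is then resumed. One might expect a cut-card effect here too, since the number of hands per deck again depends on the cards. We know of no analysis of such rules, or of the general question of which rules are free of bias. The fundamental theorem of card counting (Thorp and Walden (1973), Ethier and Levin (2005), Ethier and Lee (2019)) concerns the deck after a prescribed number of cards has been seen. Work on dealing methods, such as Conger and Howald (2010), concerns imperfect shuffles.

Section 2 shows that shuffling in mid-hand after a fixed number of cards is exactly unbiased, provided the deck is large enough. It then characterizes the unbiased rules among the bounded deterministic rules that start afresh at each shuffle. Section 3 shows that, for large decks, rules of the seven-card type cancel the cut-card effect to first order, and it finds the remaining term. Section 4 discusses the consequences for simulation.

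Several of the tools are classical. Our state space is a tower in the sense of Kakutani (1943). The principle that a bijective random shift preserves stationarity is familiar from Palm theory (Mecke (1975)). Bifix codes were studied by Gilbert and Moore (1959) and, as recurrent events, by Schützenberger (1961); see Berstel et al. (2010). The coupling in Section 3 is that of the Kruskal count (Lagarias et al. (2009)).

## 2. Reshuffling rules

### 2.1. A probabilistic framework

Cards have ranks in a finite set $R$. A word $u$ over $R$ has length $|u|$ and contains $u_c$ cards of rank $c$. By a *code* we mean a finite set of nonempty words such that every infinite sequence of ranks has exactly one prefix in the set. A code is *bifix* if none of its words is a proper suffix of another.

The components of the model are as follows.

- A *game* is a code $C$. Its words are the *hands*, and $\ell$ is their greatest length.
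- A *table* is a proper prefix of a hand, possibly the empty word $\emptyset$. The set of tables is $H$. Dealing $u$ onto the table $h$, and clearing away each hand as it is completed, leaves a table denoted by $h\cdot u$.
- A *deck* $D$ has $N$ cards, $D_c$ of them of rank $c$. The probability that the top cards of the uniformly shuffled deck spell $u$ is $P_D(u)$.

In blackjack, a hand lists the player's and dealer's cards in the order dealt. Any deterministic strategy that depends only on the current hand defines a game in this sense.

Let $\ell_D\le \ell$ be the least number such that any $\ell_D$ cards of $D$, in any order, begin with a hand. We assume $\ell_D\le N$. For a probability vector $p$ on $R$ with positive entries, put $p(u)=\prod_c p_c^{u_c}$. This describes the *infinite deck*, whose cards are independent.

### 2.2. Some rules

A *rule* assigns a code $X_h$ to each table $h$. At a shuffle with table $h$, all the cards not on the table are put in uniformly random order to form the *stock*. The next shuffle occurs when the cards dealt from the stock spell a word of $X_h$. Play begins with a shuffle at the empty table. The play between consecutive shuffles is a *cycle*, and $K$ denotes the greatest length of a word in the codes $X_h$. We consider only cases in which every cycle can be completed from the stock.

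Three examples with a depth parameter $M$ will recur.

- The *cut-card rule* shuffles as soon as the table is empty and at least $M$ cards have been dealt.
- The *cards-left rule* shuffles when $N-M$ cards remain in the stock, so that $X_h=R^{M-|h|}$. Yakowitz and Kollier have $N=52$ and $M=45$.
- The *cards-dealt rule* has $X_h=R^M$.

A rule is *table-blind* if $X_h$ is the same code $X$ for all $h$. It is *unbiased* for $C$ and $D$ if, almost surely, each $g\in C$ has limiting relative frequency $P_D(g)$ among the hands played.

The tables at successive shuffles form a finite Markov chain, the *shuffle chain*. Within each of its closed communicating classes, long-run frequencies are ratios of expected counts per cycle under the invariant law.

### 2.3. A small example

Take $C=\{b,aa,ab\}$, the three-card deck $a,b,b$, and $M=2$. Then $P_D(b)=2/3$. From the empty table, the first two cards are $ab$, $ba$ or $bb$, each with probability $1/3$. Only $ba$ leaves a card on the table.

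Under the cut-card and cards-left rules, that unfinished hand is completed and nothing more is dealt before the next shuffle of the full deck. Between full shuffles there are on average $1$ hand $b$ and $2/3$ hands $ab$, so $b$ has frequency $3/5$.

Under the cards-dealt rule, the cycle starting from the table $a$ also yields a hand $b$. The averages become $4/3$ and $2/3$, and $b$ has frequency exactly $2/3$.

### 2.4. An exactness theorem

**Theorem 1.** *A table-blind rule whose code $X$ is bifix is unbiased for every game and every deck with $N>K+\ell_D$. In particular, the cards-dealt rule is unbiased whenever $N>M+\ell_D$.*

We first make dealing reversible. Regard the $N$ cards as distinguishable. Let $\Omega$ be the set of pairs $(\sigma,i)$, where $\sigma$ is an ordering of the deck whose first $i\ge0$ cards form a table. Give each pair mass $1/N!$. The pairs with table $h$ then have total mass $P_D(h)$, and among them the stock is uniformly ordered.

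If $\sigma=gv$ with $g$ a hand, put $\Theta\sigma=v\overleftarrow g$, where $\overleftarrow g$ is $g$ reversed. Define a step $S:\Omega\to\Omega$, which *deals* card $i+1$ of $\sigma$, by

$$S(\sigma,i)=\begin{cases}(\Theta\sigma,0)&\text{if that card completes a hand},\\(\sigma,i+1)&\text{otherwise.}\end{cases}$$

The first $N-i$ steps from $(\sigma,i)$ reproduce ordinary play through the stock.

**Lemma.** *The map $S$ is a bijection. Consequently, for $1\le j\le N-\ell_D+1$, $t\in H$ and $c\in R$,*

$$\sum_{h\in H}P_D(h)\,P_h[\text{card } j \text{ has rank } c \text{ and is dealt onto } t]=P_D(tc),\tag{2.1}$$

*where $P_h$ refers to uninterrupted dealing after a shuffle with table $h$.*

**Proof.** The hand $g$ is recovered from $\Theta\sigma$ by reading upward from the bottom until a hand is complete. Hence $\Theta$ is injective, and so $\Theta$ and $S$ are bijections. Thus $S^{j-1}$ preserves mass, which gives (2.1). □

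**Proof of Theorem 1.** For $\omega\in\Omega$, let $T(\omega)$ be the number of steps from $\omega$ needed to deal a word of $X$, and put $U\omega=S^{T(\omega)}\omega$. Since $K<N-\ell_D$, these steps reproduce a real cycle.

Suppose $U\omega=U\omega'$. As $S$ is invertible, one of the two words dealt is a suffix of the other. They are therefore equal, and $\omega=\omega'$. So $U$ is a bijection.

Let $A$ be the set of tables that the shuffle chain can reach from $\emptyset$, including $\emptyset$. Let $\Omega_0$ be the set of states whose table is in $A$. The map $U$ sends $\Omega_0$ into itself, and hence permutes it. It follows that the positive measure $P_D(h)$, $h\in A$, is invariant for the shuffle chain. The chain therefore has no transient states in $A$, and is irreducible there.

Define

$$n(\omega)=\#\{(\omega_0,j):\ \omega_0\in\Omega_0,\ 0\le j<T(\omega_0),\ S^j\omega_0=\omega\}.\tag{2.2}$$

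The long-run frequency of a hand $g$ is proportional to the sum of $n(\omega)$ over the states whose next step completes $g$. These states have mass $P_D(g)$. It remains to show that $n$ is constant.

(i) *We have $n(S\omega)=n(\omega)$.* Both numbers count pairs with $S^j\omega_0=S\omega$, the first over $0\le j<T(\omega_0)$ and the second over $0<j\le T(\omega_0)$. Their difference is $1\{S\omega\in\Omega_0\}-1\{S\omega\in U\Omega_0\}=0$. So $n(\sigma,i)$ is a function $n(\sigma)$ of $\sigma$ alone, and $n(\Theta\sigma)=n(\sigma)$.

(ii) *The value $n(\sigma)$ depends only on the top $K$ cards.* Take $\omega=(\sigma,0)$, and classify the pairs in (2.2) by $k=T(\omega_0)-j\in\{1,\dots,K\}$. Given $k$, we need $S^k\omega\in\Omega_0$, and then $\omega_0=U^{-1}S^k\omega$ is determined. This $\omega_0$ supplies a pair exactly when $T(\omega_0)\ge k$. As $X$ is bifix, that happens exactly when no proper suffix of the top $k$ cards lies in $X$. Both conditions depend only on the top $k$ cards.

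(iii) *If $n$ depends only on the top $k$ cards, where $1\le k\le K$, then it depends only on the top $k-1$.* Let $x$ be a sequence of $k-1$ cards, and let $a,b$ be two other cards. At least $N-k-1\ge\ell_D$ cards remain, so a hand $g$ can be formed from them. By (i), and because $|gx|\ge k$,

$$n(xa\cdots)=n(gxa\cdots)=n(gxb\cdots)=n(xb\cdots).$$

By (ii) and repeated use of (iii), $n$ is constant. □

**Remark.** An unbiased rule may react to the cards. Let $b$ stand for any ten and $a$ for any other card. The classical bifix code

$$X=\{ab,\ aaa,\ baa,\ bba,\ bbb,\ aaba,\ aabb,\ baba,\ babb\}$$

shuffles after two, three or four cards, according to where the tens fall. By Theorem 1, it has no effect on the long-run frequency of any hand when $N>4+\ell_D$.

### 2.5. A characterization theorem

Now fix a game and any rule. Call a deck *ample* if it has at least $K+\ell$ cards of every rank. The rule can also be run on an infinite deck, where a shuffle merely marks a moment of play. The shuffle chain has the same possible transitions for all ample decks and all infinite decks.

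Fix a closed communicating class $A$ of this chain, and consider play within it. Let $F_D(g)$ be the long-run frequency of the hand $g$. For the infinite deck $p$, let $w_p(h)$ be the long-run fraction of the appearances of the table $h$ at which a shuffle occurs. Limits along $D=Np$ are taken through values of $N$ for which $Np$ is integral.

**Theorem 2.** *The following are equivalent.*

(a) *$F_D(g)=P_D(g)$ for all $g\in C$ and all ample decks $D$.*

(b) *$F_{Np}(g)-P_{Np}(g)=o(1/N)$ for all $g\in C$ and all rational $p$.*

(c) *For every $h$, $w_p(h)$ does not depend on $p$.*

Thus the rule is unbiased for all ample decks if and only if (c) holds in each closed class reachable from $\emptyset$. Condition (c) is a form of ancillarity. A passer-by who sees the table learns nothing further about $p$ from seeing whether the dealer is shuffling.

**Proof.** Let $\Lambda(t)$ be the set of pairs $(h,u)$ such that $h\in A$, $u$ is a proper prefix of a word of $X_h$, and $h\cdot u=t$. For $h\in A$ and $t\in H$, set

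$$G_p(h,t)=\sum_{u:\,(h,u)\in\Lambda(t)}p(u),\qquad Q_p(h,t)=\sum_{x\in X_h:\ h\cdot x=t}p(x).$$

Here $Q_p$ is the transition matrix of the shuffle chain, and $G_p(h,t)$ is the mean number of cards dealt onto $t$ in a cycle begun at $h$.

Let $B_p$ be the transition matrix of the table when one card is dealt. It is irreducible, with invariant measure $p(t)$, $t\in H$. Extending each proper prefix by one card gives

$$G_pB_p=G_p-I+Q_p,\qquad I(h,t)=1\{h=t\}.$$

So if $\nu_p$ is invariant for $Q_p$ on $A$, then $\nu_pG_p$ is invariant for $B_p$. Scale $\nu_p$ so that $(\nu_pG_p)(t)=p(t)$. Then $w_p(h)=\nu_p(h)/p(h)$, which is a smooth rational function of $p$, and

$$\sum_{(h,u)\in\Lambda(t)}w_p(h)\,p(hu)=p(t),\tag{2.3}$$

$$\sum_{h\in A}\ \sum_{x\in X_h:\ h\cdot x=t}w_p(h)\,p(hx)=w_p(t)\,p(t).\tag{2.4}$$

Moreover, for a row vector $\xi$ on $A$,

$$\xi G_p=0\quad\text{implies}\quad \xi=0.\tag{2.5}$$

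Indeed, $\xi G_p=0$ gives $\xi Q_p=\xi$. So $\xi$ is a multiple of $\nu_p$, and $\nu_pG_p\ne0$.

*(c) implies (a).* For $|u|\le N$, the number $p(u)$ is the mean of $P_D(u)$ when $D$ has the multinomial law with parameters $N$ and $p$. The multinomial family is complete. Hence a linear relation with constant coefficients among such $p(u)$, valid for all $p$, also holds among the $P_D(u)$.

Write $w$ for $w_p$. Applied to (2.4), this principle shows that $w(h)P_D(h)$ is invariant for the shuffle chain of the deck $D$. Applied to (2.3) multiplied by $p_c$, it gives

$$\sum_{(h,u)\in\Lambda(t)}w(h)P_D(huc)=P_D(tc).$$

The left side is the mean number of times per cycle that $c$ is dealt onto $t$, under that invariant measure. Taking $tc\in C$ yields (a).

That (a) implies (b) is clear.

*(b) implies (c).* Let $D=Np$, and for a word $v$ write $\tilde v_c=v_c-p_c|v|$. When the cards of $v$ are missing from the deck, the next card has rank $c$ with probability

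$$\frac{Np_c-v_c}{N-|v|}=p_c-\frac{\tilde v_c}{N-|v|}.\tag{2.6}$$

Let $\partial_c$ denote differentiation in $p$ along the vector $p_c(\delta_c-p)$, where $\delta_c$ is the unit mass at $c$. Then $\partial_c\,p(v)=\tilde v_c\,p(v)$.

Let $F_D(t)$ be the frequency of hands beginning with $t$. The ratio $F_D(tc)/F_D(t)$ is a weighted average of (2.6) over the words $v=hu$ with $(h,u)\in\Lambda(t)$. The invariant law of an irreducible chain is continuous in its matrix, so the weights converge to $w_p(h)p(hu)/p(t)$. The ratio $P_D(tc)/P_D(t)$ is (2.6) with $v=t$. Therefore

$$\begin{aligned}\lim_{N\to\infty}N\left[\frac{F_D(tc)}{F_D(t)}-\frac{P_D(tc)}{P_D(t)}\right]&=\frac1{p(t)}\Big[\partial_c\,p(t)-\sum_{\Lambda(t)}w_p(h)\,\partial_c\,p(hu)\Big]\\&=\frac1{p(t)}\sum_{\Lambda(t)}p(hu)\,\partial_c w_p(h),\end{aligned}\tag{2.7}$$

where the last step differentiates (2.3).

Under (b), this limit vanishes for all $t$ and $c$. By (2.5), applied to $\xi(h)=p(h)\,\partial_cw_p(h)$, we get $\partial_cw_p=0$ at every rational $p$, and by continuity at every $p$. The vectors $\delta_c-p$ span the tangent space of the simplex, so (c) follows. □

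**Remark.** If a rule shuffles only between hands, then $1/w_p(\emptyset)$ is the mean number of hands per cycle. Such a rule is therefore unbiased for all ample decks if and only if this mean is the same for all infinite decks. A fixed number of hands is the simplest case.

Theorem 2 supplies a converse to Theorem 1, for which a single game suffices.

**Corollary.** *Let $X$ be the code of a table-blind rule, and let $k>K$ be prime. If the rule is unbiased for the game $C=R^k$ and all ample decks, then $X$ is bifix. Hence a table-blind rule is unbiased for every game and all sufficiently large decks if and only if its code is bifix.*

**Proof.** With an infinite deck, the word dealt since the last shuffle is an irreducible Markov chain on the proper prefixes of $X$. Its period is at most $K$, and so is prime to $k$. Observed at the start of each hand, the chain is therefore still irreducible, with the same invariant law.

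Start the chain in that law and feed it the word $u$. Let $\alpha_p(u)$ be the probability that it is then in the state $\emptyset$, which signals a shuffle. By the law of large numbers, $w_p(u)=\alpha_p(u)$ for $|u|<k$. By Theorem 2, this number does not depend on $p$; call it $\alpha(u)$.

For $|u|<k-1$, invariance gives $\alpha(u)=\sum_cp_c\,\alpha(cu)$ for every $p$. Hence $\alpha(cu)=\alpha(u)$ for every $c$. It follows that $\alpha(u)=\alpha(\emptyset)>0$ whenever $|u|<k$.

Let $x\in X$. If $x=ux'$ with $x'\in X$, a shuffle just after $u$ forces the next shuffle to occur at the end of $x$. These events are disjoint for different factorizations, so

$$\alpha(x)\ge\sum_{x=ux',\ x'\in X}\alpha(u).$$

The sum can have only one term, namely the one with $x'=x$. □

## 3. Reshuffling when a fixed number of cards is left

### 3.1. Assumptions about the game

We now let the depth $M$ grow with the deck. Call a word $s$ *synchronizing* if $h\cdot s$ is the same for all $h\in H$. We assume that the game has such a word. The following sufficient condition is a standard fact about codes, proved here for completeness.

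**Proposition.** *If $C$ contains hands $a^j$ and $b^k$, where $a,b\in R$ and $j,k$ are coprime, then it has a synchronizing word.*

**Proof.** Choose $s$ to minimize the size $r$ of $H\cdot s$. The rank $a$ permutes $Z=\{\emptyset,a,\dots,a^{j-1}\}$ cyclically. The set $J=H\cdot sa^{\ell}$ lies in $Z$ and, by minimality, has $r$ elements. Again by minimality, $s$ maps each rotation $J\cdot a^i$, $0\le i<j$, bijectively onto $H\cdot s$.

Fix $t\in H\cdot s$, and let $Y=\{z\in Z:z\cdot s=t\}$. Each of the $j$ rotations meets $Y$ exactly once, and each point of $Y$ lies in $r$ of them. So $j=r|Y|$. In the same way $r$ divides $k$, and thus $r=1$. □

Consider one-on-one blackjack without splitting, with a player who stands on 18 or more. As usual, the dealer takes a hole card and does not draw after the player busts. A hand consisting of tens has four cards. A hand consisting of eights has five, whether the player stands on 16 or draws. So every such game has a synchronizing word.

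Let $y(g)$ be the payoff of the hand $g$, and put

$$\mu(D)=\sum_{g\in C}P_D(g)y(g),\qquad \mu(p)=\sum_{g\in C}p(g)y(g).$$

The *bias* of a rule is the long-run average payoff per hand minus $\mu(D)$.

The mean length of a hand from the infinite deck is $\lambda=\sum_{h\in H}p(h)$, and the stationary law of the table is $\pi(h)=p(h)/\lambda$. Define

$$e_c=-\frac{d}{d\theta}\,\mu\big(p+\theta(\delta_c-p)\big)\Big|_{\theta=0},\qquad e(h)=\sum_ch_c\,e_c .$$

To first order, $e_c/N$ is the *effect of removal* of one card of rank $c$ (Griffin (1988)).

### 3.2. The size of the bias

Yakowitz and Kollier do not say whether their program withholds the cards on the table from the shuffle, as a human dealer must. Part (iii) below covers the other reading.

**Theorem 3.** *Fix a game with a synchronizing word, a payoff $y$, a rational $p$ and a number $\eta>0$. Let $D=Np$ and $\eta N\le M\le N$. The following hold as $N\to\infty$.*

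(i) *If $M\le N-\ell+1$, the bias of the cut-card rule is*

$$-\frac{E_\pi[e(h)]}{N}+O\Big(\frac{\log^3N}{N^2}\Big).\tag{3.1}$$

(ii) *The bias of the cards-left rule is*

$$-\frac{\operatorname{Cov}_\pi\big(|h|,e(h)\big)}{MN}+O\Big(\frac{\log^3N}{N^3}\Big).\tag{3.2}$$

(iii) *If after every $M$ cards play continues from a complete, freshly shuffled deck, with nothing withheld, the bias is again (3.1).*

**Proof.** *Credits.* Let $V(t)$ be the infinite-deck mean of $y-\mu(p)$, given that the hand begins with $t$. For $t\in H$ put $\phi_0(t,c)=V(tc)-V(t)$. For every probability vector $p'$,

$$\mu(p')-\mu(p)=\sum_{t\in H}p'(t)\sum_cp'_c\,\phi_0(t,c).$$

The definition of $V$, and then differentiation of this identity, give

$$\sum_cp_c\,\phi_0(t,c)=0,\qquad\sum_t\pi(t)\,\phi_0(t,c)=-e_c/\lambda.\tag{3.3}$$

When $c$ is dealt onto $t$, award the *credit*

$$\phi(t,c)=\phi_0(t,c)-(\mu(D)-\mu(p))\,1\{tc\in C\}.$$

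Then $\phi=\phi_0+O(1/N)$, and the credits of a hand $g$ add up to $y(g)-\mu(D)$. So the bias is the stationary mean credit per cycle, divided by the stationary mean number of hands completed per cycle.

Let $m_j(h)$ be the mean credit of the $j$th card in uninterrupted dealing after a shuffle with table $h$. Let $\pi_D$ be the law on $H$ proportional to $P_D$, so that $\pi_D=\pi+O(1/N)$. By (2.1),

$$\sum_h\pi_D(h)\,m_j(h)=0,\qquad 1\le j\le N-\ell+1.\tag{3.4}$$

*Windows.* Let $s$ be a synchronizing word, and let $L=\lceil\gamma\log N\rceil$. Any $O(L)$ consecutive cards of the stock have the same law as the same number of cards from its top. By (2.6), this law is within $O(L^2/N)$ of the infinite-deck law in total variation.

Cut the top $L-1$ cards into blocks of length $|s|$. For large $N$, each block spells $s$ with conditional probability at least $p(s)/2$. We may therefore fix $\gamma$ so that any given $L-1$ consecutive cards contain $s$ except with probability $O(N^{-4})$. The same holds for the infinite deck.

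After a word $v$ containing $s$, the table is $t(v)=\emptyset\cdot v$, whatever went before. In particular, if $v$ consists of $L-1$ independent cards, comparison with a stationary start shows that the law of $t(v)$ is $\pi+O(N^{-4})$.

It follows that each card from the $L$th onward completes a hand with probability $1/\lambda+O(L^2/N)$. So in all three cases, from any initial table,

$$E[\text{hands completed in a cycle}]=M/\lambda+O(L^2).\tag{3.5}$$

It also follows that

$$m_j(h)=m(h)+O(N^{-4}),\qquad L\le j\le N-|h|,\tag{3.6}$$

where $m(h)=E[\phi(t(v),c)]$ and $vc$ denotes the top $L$ cards of a stock from which $h$ is withheld.

*The effect of withholding.* By (2.6) and (3.3), the conditional mean of $\phi(t(v),c)$ given $v$ is

$$\Gamma(v)-\frac1N\sum_ch_c\,\phi_0(t(v),c)+O(L^2/N^2),$$

where

$$\Gamma(v)=\sum_c(p_c-\tilde v_c/N)\,\phi(t(v),c).$$

The term $\Gamma(v)$ is $O(L/N)$ and does not involve $h$. Replacing the law of $v$ by the infinite-deck law therefore changes the overall mean by $O(L^3/N^2)$. By (3.3),

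$$m(h)=\kappa+\frac{e(h)}{\lambda N}+O(L^3/N^2)$$

for some $\kappa$ not depending on $h$. Equations (3.4) and (3.6) determine $\kappa$, and we obtain

$$m(h)=\frac{e(h)-E_\pi[e]}{\lambda N}+O(L^3/N^2).\tag{3.7}$$

*Parts (i) and (iii).* Here nothing is withheld. By (2.6) and (3.3), each of the first $L-1$ cards has mean credit $O(L/N)$. Cards $L,\dots,M$ each have mean credit $m(\emptyset)+O(N^{-4})$, whatever the initial table.

In (i), up to $\ell-1$ further cards may be dealt. Outside an event of probability $O(N^{-4})$, their total credit is a bounded function of the cards in positions $M-L+2,\dots,M+\ell-1$, obtained by starting those cards from the empty table. For independent cards this function has mean $O(1/N)$. This follows from (3.3), since earlier cards determine whether a card is dealt and onto which table. Its actual mean is thus $O(L^2/N)$.

By (3.7), the mean credit of a cycle is $-ME_\pi[e]/(\lambda N)+O(L^3/N)$. Division by (3.5) gives (3.1).

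*Part (ii).* Let $Q$ be the matrix of the shuffle chain, and let $Q'$ be the matrix for dealing just $L-1$ cards after a shuffle. The last $L-1$ cards of a cycle have the same law as the first $L-1$, so $Q-Q'=O(N^{-4})$. By (2.1), $\pi_DQ'=\pi_D$.

From any table, the cycle ends with $s$ with probability at least $p(s)/2$. Hence $Q$ contracts total variation distance by the factor $1-p(s)/2$. It has a unique invariant law $\nu$, and

$$\|\nu-\pi_D\|\le\frac2{p(s)}\,\|\pi_DQ-\pi_D\|=O(N^{-4}).$$

The stationary mean credit of a cycle is therefore

$$\sum_h\pi_D(h)\sum_{j=1}^{M-|h|}m_j(h)+O(N^{-3}).$$

By (3.4), the terms with $j\le M-\ell$ sum to zero exactly. By (3.6) and (3.7), what remains is

$$\sum_h\pi_D(h)\,(\ell-|h|)\,m(h)+O(N^{-3})=-\frac{\operatorname{Cov}_\pi(|h|,e(h))}{\lambda N}+O(L^3/N^2).$$

Division by (3.5) gives (3.2). □

**Remark.** Formula (3.7) explains the cancellation. To first order, the cut-card effect is the opposite of the effect of removing a typical unfinished hand from the deck. A shuffle in mid-hand withholds just such a hand. The cards-left rule retains a small bias because the more cards it withholds, the fewer it deals.

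## 4. Consequences for blackjack simulation

The orders in Theorem 3 cannot be improved in general. In the game of Section 2.3, let $p_a=q$, and let $y$ be the indicator of the hand $b$. Then $e_a=1-q$ and $\pi(a)=q/(1+q)$. The leading terms of (3.1) and (3.2) are

$$-\frac{q(1-q)}{(1+q)\,N}\qquad\text{and}\qquad-\frac{q(1-q)}{(1+q)^2\,MN}.$$

For $q=9/13$, $N=52$ and $M=45$, they are about $-2.4\times10^{-3}$ and $-3.2\times10^{-5}$. We have not evaluated the coefficients for blackjack. Theorem 3 is asymptotic and gives no numerical error bound for a single deck.

Theorem 1 does apply to a single deck. In the blackjack games of Section 3.1, count aces as 1 and omit the last card of the player and of the dealer. The other cards of a hand total at most $17+16=33$, whereas the fifteen lowest cards of the deck total 36. Hence $\ell_D\le16$. A simulator that reshuffles after every $M\le35$ cards, withholding those on the table, thus reproduces the top-of-the-deck expectation exactly for every such strategy. With six decks the same count gives $\ell_D\le30$, and any $M\le281$ will do.

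All these results concern play that ignores the discards. They do not give the return of a ten-count table, but they identify the baseline against which its gain is measured. For large decks, the convention of Yakowitz and Kollier keeps that baseline correct to first order if the cards on the table are withheld from the shuffle. If a program simply starts a fresh deck instead, the first-order cut-card effect returns in full.
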